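# AdaGO Without Its Floor: The Exact Price of Adaptive Stepsizes for Orthogonal Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaGO multiplies Muon's orthogonalized momentum by a clamped AdaGrad-Norm stepsize and bounds this stepsize below by a floor. Its optimal $T^{-1/4}$ rate was proved for parameters under which almost every step equals the floor. We ask what AdaGO guarantees when the adaptive stepsize is actually in use. Under smoothness and bounded variance, the answer depends on one quantity: the ratio $R$ between the mean stepsizes that two admissible noise laws induce at the same gradient. With optimal tuning, reaching average gradient norm $\delta$ takes order $R^4\delta^{-4}$ iterations, and this is tight. Without the floor, the exact worst-case rate is $T^{-1/12}$ for a fixed clamp and $T^{-1/8}$ for the best clamp. For the best iterate, the exact rates are $T^{-1/8}$ with a fixed clamp and $T^{-1/6}$ with no clamp. The upper bounds do not assume bounded gradients, and the lower bounds already hold for $3\times3$ matrices.

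## 1 Introduction

Muon [11] moves a weight matrix along the polar factor of its momentum. For $M\in\mathbb R^{m\times n}$ with compact singular value decomposition $M=U\Sigma V^T$, this factor is
$$\operatorname{Orth}(M):=UV^T,\qquad \operatorname{Orth}(0):=0.$$
It satisfies $\|\operatorname{Orth}(M)\|_2\le1$ and $\langle M,\operatorname{Orth}(M)\rangle=\|M\|_*$, where $\|\cdot\|_2$ and $\|\cdot\|_*$ are the spectral and nuclear norms. It therefore gives the steepest descent direction for the spectral norm [2]. This direction carries no scale, so the length of each update must come from the stepsize.

Zhang, Liu and Schaeffer [22] proposed AdaGO (Algorithm 1) for this purpose. Its stepsize involves the norm of the current stochastic gradient, a *clamp* $\gamma$, an AdaGrad accumulator $v_t$, and a *floor* $\epsilon$.

> **Algorithm 1: AdaGO** [22], here allowing $\epsilon=0$ and $\gamma=\infty$
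>
> **Require:** $\eta>0$, $\mu\in[0,1)$, $\gamma\in(0,\infty]$, $\epsilon\ge0$, $v_0>0$, $\Theta_0\in\mathbb R^{m\times n}$. Set $M_0=0$.
>
> For $t=1,\dots,T$:
> 1. Draw a stochastic gradient $G_t$ at $\Theta_{t-1}$.
> 2. $M_t=\mu M_{t-1}+(1-\mu)G_t$.
> 3. $z_t=\min\{\|G_t\|_F,\gamma\}$ and $v_t^2=v_{t-1}^2+z_t^2$.
> 4. $\Theta_t=\Theta_{t-1}-\alpha_t\operatorname{Orth}(M_t)$, where $\alpha_t=\max\{\epsilon,\eta z_t/v_t\}$.

The factor $z_t$ is meant to make the updates vanish near stationary points, a property called null-gradient consistency [14]. A positive floor removes this property, yet the analysis in [22] relies on the floor. The $T^{-1/4}$ rate is proved there for $\epsilon=T^{-3/4}$ and $\eta=T^{-3/8-q}$ with $q>0$. Since $\sum_tz_t^2/v_t^2\le\ln(1+T\gamma^2/v_0^2)$, only $o(T^{3/4})$ steps can then exceed the floor. All other steps are constant-stepsize Muon steps.

This raises the question of the paper. *Is the floor only a device of the proof, and what does AdaGO guarantee when the floor is lowered or removed?* Both of AdaGO's ingredients suggest that little should be lost, since Muon and AdaGrad-Norm each attain $T^{-1/4}$ up to logarithms. We show that their combination loses a power of $T$, and we determine the power.

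### 1.1 Related work

The $T^{-1/4}$ analyses of Muon [13, 16] build on the split of the momentum error into noise and lag by Cutkosky and Mehta [6], which we also use. This rate is optimal for first-order methods in high dimension [1]. AdaGrad-Norm is analyzed in [19], and without bounded gradients in [8]. From these works we take the idea of comparing the accumulator with a predictable proxy. Wang and Johansson [18] give upper bounds for SGD with stepsizes confined to a band.

The closest work is that of Gratton and Toint [9]. They analyze a floor-free method of AdaGO type under an oracle condition stronger than bounded variance, and show by example that their theory cannot hold under bounded variance alone. We keep bounded variance, let the momentum depend on the horizon, and find the exact rates. Two later methods scale the update by $\|M_t\|_F$ instead of $\|G_t\|_F$. NAMO [23] has an $O(T^{-1/8})$ upper bound at fixed batch size, and OptMuon [21] attains $\tilde O(T^{-1/4})$ for bounded stochastic gradients. Our lower bounds do not apply to these two methods.

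Our hard instances use several known devices. Rare large samples defeat Adam, sign descent, normalized descent and fixed-momentum Muon in [15, 12, 20, 10]. Tao et al. [17] prove lower bounds for sign momentum using a sample that reverses the momentum and a rotating gradient. Crawshaw and Liu [5] prove lower bounds for stepsizes that depend on the current sample, under relaxed smoothness. Bernoulli oracles appear in [1], and interpolation along a prescribed trajectory in [4]. Our additional mechanism is that noise in an entry which the loss ignores controls the speed of all other entries. It resembles transport by state-dependent diffusion in physics [3]. We know of no earlier matching bounds for AdaGO under bounded variance with the adaptive stepsize active.

### 1.2 Contributions and organization

We prove upper and lower bounds that match up to a logarithm for individual hyperparameter choices, and up to constants after tuning. The main cases are listed below, with the problem constants and the matrix size fixed. The rates in the last two rows are exact.

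| Regime | Average gradient norm | Best iterate |
|---|---|---|
| Floor at least a constant fraction of the adaptive step | $O(T^{-1/4})$ | $O(T^{-1/4})$ |
| No floor, no clamp | $T^{-1/8}$ | $T^{-1/6}$ |
| No floor, fixed clamp | $T^{-1/12}$ | $T^{-1/8}$ |

Section 2 introduces the ratio $R$. Section 3 states the results, which are proved in Appendices A–E. Section 4 applies them to the hyperparameters of [22], and Section 5 concludes.

## 2 AdaGO: Two Effective Stepsizes

Let $\sigma^2$ bound the variance of $G_t$, and consider a point where $\|\nabla\mathcal L\|_F=\delta\le\sigma$. The following three oracles are unbiased and have variance at most $\sigma^2$.

- The **exact** oracle returns $\nabla\mathcal L$.
- The **loud** oracle adds symmetric two-valued noise to a diagonal entry that the loss ignores, scaled so that $\|G_t\|_F=\sigma$.
- The **sparse** oracle returns $(\sigma^2/\delta^2)\nabla\mathcal L$ with probability $\delta^2/\sigma^2$, and $0$ otherwise.

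The mean of $z_t$ under the loud and sparse oracles is, respectively,
$$w:=\min\{\sigma,\gamma\},\qquad \psi=\psi(\delta):=\min\{\delta,\gamma\delta^2/\sigma^2\}\le w.$$
After a constant fraction of loud steps, the accumulator has order $V:=(v_0^2+Tw^2)^{1/2}$. The two oracles then induce mean stepsizes of order
$$a:=\max\{\epsilon,\eta w/V\},\qquad \underline a:=\max\{\epsilon,\eta\psi/V\}.$$
With $\rho:=a/\epsilon\in[1,\infty]$, their ratio is
$$R=R(\delta):=a/\underline a=\min\{\rho,\ w/\psi(\delta)\}.$$
Without a floor, $R\ge\sigma/\delta$ for every clamp, with equality for $\gamma=\infty$. For a fixed finite clamp, $R$ has order $\delta^{-2}$.

Let $H:=\min\{T,1/(1-\mu)\}$ be the memory of the momentum. The usual bound for Muon with stepsize $a$ has the form
$$\mathcal E:=\frac{\Delta}{Ta}+\frac{\sigma}{\sqrt H}+LHa\ \ge\ \mathcal E_*:=\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4},$$
where $L$ and $\Delta$ are the constants of Assumption 3.1 below. The inequality holds because $\mathcal E^4\ge\frac{\Delta}{Ta}\cdot\frac{\sigma^2}{H}\cdot LHa$.

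The results have a simple interpretation. Momentum errors can carry the iterates up a gentle slope at speed $a$. Together with the initial gap, this provides a height of order $Ta\mathcal E$. The iterates may then have to descend a slope $\delta$ at speed $\underline a$. The descent outlasts the run when $T\underline a\delta\lesssim Ta\mathcal E$, that is, when $\delta\lesssim R\mathcal E$.

## 3 Convergence Analysis

Write $r:=\min\{m,n\}$ and $g_t:=\|\nabla\mathcal L(\Theta_{t-1})\|_F$. The nuclear norm used in [22] lies between $g_t$ and $\sqrt r\,g_t$. Let $\mathbb E_t$ denote expectation given the history before $G_t$ is drawn.

**Assumption 3.1.** $\|\nabla\mathcal L(\Theta)-\nabla\mathcal L(\Theta')\|_*\le L\|\Theta-\Theta'\|_2$ for all $\Theta,\Theta'$, and $\mathcal L(\Theta_0)-\inf\mathcal L\le\Delta$.

**Assumption 3.2.** $\mathbb E_tG_t=\nabla\mathcal L(\Theta_{t-1})$ and $\mathbb E_t\|G_t-\nabla\mathcal L(\Theta_{t-1})\|_F^2\le\sigma^2$.

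Here $L,\Delta,\sigma>0$. A *problem* is a loss and an oracle satisfying both assumptions. The oracle is *memoryless* if the conditional law of $G_t$ depends only on $\Theta_{t-1}$. As usual, hard problems may depend on $T$ and on the hyperparameters.

The upper bound, proved in Appendix B, involves the factor
$$\Lambda:=1+\frac{\eta^2}{Ta^2}\ln\frac{V^2}{v_0^2}+\frac{H\ln T}{T}\ \le\ 2+\ln\frac{TV^2}{v_0^2}.$$

**Theorem 3.3.** *For any hyperparameters, if $0<\delta\le\sigma$ and $\delta\ge12\sqrt r\,\Lambda R(\delta)\mathcal E$, then on every problem*
$$\frac1T\sum_{t=1}^T\mathbb Eg_t\le8\delta.$$

The next theorem shows that the factor $R$ is necessary in front of each of the three terms of $\mathcal E$. It is proved in Appendix C.

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let $r\ge2$, $\rho\ge4$ and $0<\delta\le c\min\{\sigma,\sqrt{L\Delta}\}$. Suppose that either*

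*(i) $\delta\le c\gamma$ and $\delta\le cR(\delta)\mathcal E$, or*

*(ii) $\epsilon=0$ and $\delta\le cR(\delta)\mathcal E_*$.*

*Then there is a problem with a memoryless oracle on which, with probability at least $1/2$, $g_t=\delta$ for all $T/2<t\le T$. In particular, $\frac1T\sum_t\mathbb Eg_t\ge\delta/4$.*

In the range covered by Theorem 3.3 and case (i), the worst-case error is therefore the solution of $\delta=R(\delta)\mathcal E$, up to a factor $O(\sqrt r\Lambda)$. After tuning, the logarithm disappears, as shown in Appendix D.

**Corollary 3.5.** *There are absolute constants $c,C>0$ with the following property. Fix $r\ge2$, $\gamma\in(0,\infty]$ and $\rho\in[4,\infty]$. Let $0<\delta\le c\min\{\sigma,L\Delta/\sigma\}$, and assume $\delta\le c\gamma$ if $\rho<\infty$. Let $T_*$ be the least horizon for which some $\eta,\mu,v_0,\epsilon$ with $a/\epsilon=\rho$ guarantee $\frac1T\sum_t\mathbb Eg_t\le\delta$ on every problem. Then*
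$$c\,R^4\,\frac{L\Delta\sigma^2}{\delta^4}\ \le\ T_*\ \le\ Cr^2R^4\,\frac{L\Delta\sigma^2}{\delta^4}.$$

Lowering the floor to $1/\rho$ of the adaptive step thus multiplies the complexity by $\rho^4$, until $\rho$ reaches $w/\psi$. Without a floor, the complexity has order $\delta^{-12}$ for a fixed clamp. It has order $\delta^{-8}$ for $\gamma=\infty$, and no choice of $\gamma$ improves on this. The clamp enters the bounds of [22] only logarithmically, but without the floor it changes the exponent.

One might hope to avoid the loss by returning a well-chosen iterate. The last theorem, proved in Appendix E, shows that this replaces $R^4$ by $R^2$ and no less.

**Theorem 3.6.** *Fix $L,\Delta,\sigma,\gamma_0>0$ and $r\ge3$. There are $c,C>0$, depending only on these quantities, such that the following holds for $\epsilon=0$, every $\gamma\in[\gamma_0,\infty]$ and every $0<\delta\le c$.*

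*(a) If $T\ge CR^2\delta^{-4}$, some choice of $\eta,\mu,v_0$ gives $\mathbb P(\min_{t\le T}g_t<\delta)\ge3/4$ on every problem.*

*(b) If $T\le cR^2\delta^{-4}$, then for every $\eta,\mu,v_0$ there is a problem with $\mathbb P(\min_{t\le T}g_t\ge\delta/2)\ge1/2$.*

One of the three instances used for (b) has a history-dependent oracle, which Assumption 3.2 permits.

## 4 Hyperparameter Choices

**The theoretical choice.** Keep $\epsilon=T^{-3/4}$ and $1-\mu=T^{-1/2}$ as in [22], fix finite $\gamma$ and $v_0$, and write $\eta=T^{-1/4+u}$. The guarantee in [22] requires $u<-1/8$.

For every $u<0$ and large $T$, we have $R=1$ and $\Lambda=O(1)$, so Theorem 3.3 gives the rate $O(T^{-1/4})$. For $0<u<1/10$, we have $\rho\asymp T^u$ and $\mathcal E\asymp T^{-1/4+u}$. Theorems 3.3 and 3.4 then give a worst-case error of $T^{-1/4+2u}$, up to a logarithm. Hence $\eta=T^{-1/4}$ is the threshold for the optimal rate.

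**The empirical choice.** We always have $\rho\le\max\{1,\eta/(\epsilon\sqrt T)\}$. The tuned values in [22] give $\rho\le3.2$ for regression ($\eta=0.5$, $\epsilon=5\cdot10^{-3}$, $T=1000$). They give $\rho=1$ for CIFAR-10 ($\eta=0.05$, $\epsilon=5\cdot10^{-4}$, $T\approx39{,}000$). Both searches therefore selected a small $R$. This is consistent with our results, although it does not test a worst-case bound. We report no new experiments.

## 5 Conclusions and Future Work

Under bounded variance, AdaGO's floor is necessary for its optimal rate. The cost of lowering it is the fourth power of the range over which noise can move the stepsize. Without a floor, selecting the best iterate reduces this cost to the square.

The hard problems have noise whose size or sparsity varies sharply, and we do not claim that they describe typical training. Two questions remain open: whether Theorem 3.6(b) holds with memoryless oracles, and whether the $R^2$ law for the best iterate extends to positive floors.

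## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[2] J. Bernstein, L. Newhouse. Old optimizer, new norm: an anthology. arXiv:2409.20325.

[3] M. Büttiker. Transport as a consequence of state-dependent diffusion. *Z. Phys. B*, 1987.

[4] C. Cartis, N. Gould, Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 2010.

[5] M. Crawshaw, M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. arXiv:2505.04599.

[6] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[7] R. Durrett. *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[8] M. Faw, I. Tziotis, C. Caramanis, A. Mokhtari, S. Shakkottai, R. Ward. The power of adaptivity in SGD: self-tuning step sizes with unbounded gradients and affine variance. *COLT*, 2022.

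[9] S. Gratton, Ph. Toint. A unified convergence theory for adaptive first-order methods in the nonconvex case, including AdaNorm, full and diagonal AdaGrad and Muon. arXiv:2604.17423.

[10] K. Huang, S. Pu, K. H. Johansson. Muon attains $\mathcal O(\varepsilon^{-3})$ iteration complexity under shuffling. arXiv:2611.18124.

[11] K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Blog post, 2024.

[12] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

[13] D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.

[14] T. T.-K. Lau, Q. Long, W. Su. PolarGrad: a class of matrix-gradient optimizers from a unifying preconditioning perspective. arXiv:2505.21799.

[15] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

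[16] W. Shen, R. Huang, M. Huang, C. Shen, J. Zhang. On the convergence analysis of Muon. arXiv:2505.23737.

[17] H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins: a complexity-theoretic separation from SGD. arXiv:2611.41906.

[18] X. Wang, M. Johansson. Bandwidth-based step-sizes for non-convex stochastic optimization. arXiv:2106.02888.

[19] R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *JMLR*, 2020.

[20] J. Yang, X. Li, I. Fatkhullin, N. He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. arXiv:2305.12475.

[21] G. Yuan. OptMuon: closed-loop orthogonalized momentum methods for stochastic optimization with zero-noise optimality. arXiv:2606.08783.

[22] M. Zhang, Y. Liu, H. Schaeffer. AdaGrad meets Muon: adaptive stepsizes for orthogonal updates. arXiv:2509.02981.

[23] M. Zhang, Y. Liu, H. Schaeffer. Adam improves Muon: adaptive moment estimation with orthogonalized momentum. arXiv:2602.17080.

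## Appendix A. Useful Lemmas

From now on, $\|\cdot\|$ is the Frobenius norm. Put $\nabla_t:=\nabla\mathcal L(\Theta_{t-1})$, $\xi_t:=G_t-\nabla_t$, and
$$\omega_{t,j}:=\frac{\mu^{t-j}}{\sum_{i=0}^{t-1}\mu^i},\qquad N_t:=\sum_{j\le t}\omega_{t,j}\xi_j,\qquad P_t:=\sum_{j\le t}\alpha_jg_j.$$
Since $\alpha_t\le\max\{\epsilon,\eta\}$, the variables $g_t$ and $P_t$ are bounded. For $1\le j\le t\le T$,
$$\sum_{i=0}^{t-1}\mu^i\le H,\qquad \mu^j\ge1-\frac jH,\qquad \frac1H\le\omega_{t,t}\le\frac1H+\frac1t,\qquad \sum_{i\le j}\omega_{t,i}\le\mu^{t-j}.\tag{1}$$
The upper bound on $\omega_{t,t}$ follows from $\mu^t\le1/(1+(1-\mu)t)$. Orthogonality of martingale differences gives $\mathbb E\|N_t\|^2\le\sigma^2\omega_{t,t}$.

**Lemma A.1.** *For every $\tau\le T$, pathwise,*
$$P_\tau\le\Delta+\sum_{t\le\tau}\alpha_t\Big(2\sqrt r\|N_t\|+2L\sum_{j\le t}\mu^{t-j}\alpha_j\Big).$$

*Proof.* The matrix $\hat M_t=\sum_j\omega_{t,j}G_j$ is a positive multiple of $M_t$, so $\langle\nabla_t,\operatorname{Orth}(M_t)\rangle\ge g_t-2\|\hat M_t-\nabla_t\|_*$. By (1) and $\|\nabla_{j+1}-\nabla_j\|_*\le L\alpha_j$,
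$$\|\hat M_t-\nabla_t\|_*\le\sqrt r\|N_t\|+L\sum_{j<t}\mu^{t-j}\alpha_j.$$
Insert both bounds in $\mathcal L(\Theta_t)\le\mathcal L(\Theta_{t-1})-\alpha_t\langle\nabla_t,\operatorname{Orth}(M_t)\rangle+L\alpha_t^2/2$ and sum. ∎

**Lemma A.2.** *Let $U:=(V^2+\sum_{t\le T}\|\xi_t\|^2)^{1/2}$. Then $v_t\le U+2P_t/\eta$ for all $t\le T$.*

*Proof.* From $z_j\le g_j+\|\xi_j\|$ we get $z_j^2\le2z_jg_j+\|\xi_j\|^2$. Also $z_j\le v_t\alpha_j/\eta$ for $j\le t$. Hence $v_t^2\le U^2+2v_tP_t/\eta$, which implies the claim. ∎

**Lemma A.3.** *Let $\sigma/\sqrt T\le\delta\le\sigma$ and $u_t:=\max\{V,v_{t-1}\}$. If $g_t\ge\delta$, then*
$$\mathbb E_t\alpha_t\ge\frac\eta3\min\Big\{\frac{\psi g_t}{\delta u_t},\frac wV\Big\}.$$

*Proof.* Put $X=\|G_t\|$ and $\Gamma=\max\{\min\{\gamma,V\},u_tw/V\}\le u_t$. We always have $z_t/v_t\ge\min\{z_t,u_t\}/(\sqrt2u_t)$. If $X>\gamma$, we also have $z_t/v_t\ge\gamma/(v_0^2+T\gamma^2)^{1/2}\ge w/V$. In all cases,
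$$z_t/v_t\ge\min\{X,\Gamma\}/(\sqrt2u_t).$$
Let $K=(g_t^2+\sigma^2)/(2g_t)$. Since $\min\{X,K\}\ge X-X^2/(4K)$, we get $\mathbb E_t\min\{X,K\}\ge g_t/2$. Therefore
$$\mathbb E_t\min\{X,\Gamma\}\ge\min\{1,\Gamma/K\}\frac{g_t}2\ge\frac12\min\{g_t,\ \Gamma g_t^2/\sigma^2,\ \Gamma\}.$$
As $\psi\le\delta$ and $\Gamma\ge u_tw/V$, it remains to check that $\Gamma g_t/\sigma^2\ge\psi/\delta$. If $\gamma\le V$, this follows from $\Gamma\ge\gamma$. Otherwise $w=\sigma$ and $\Gamma\ge V\ge\sigma\sqrt T$, so $\Gamma g_t/\sigma^2\ge1$. ∎

**Lemma A.4.** *Let $d,\ell>0$ and $0=x_0<\dots<x_j$. Let $D$ be the total length of the gaps shorter than $4d/\ell$. There is a function $f$ on $(-\infty,x_j]$ with $\ell$-Lipschitz derivative such that $f(0)=0$, $f'(x_i)=-d$ for all $i$, and $f\ge-dD-d^2/(2\ell)$.*

*Proof.* Set $f'=-d$ on $(-\infty,0]$ and on the short gaps. On any other gap $I$, set $f'=-d+\min\{\ell\operatorname{dist}(x,\partial I),y\}$, with $y$ chosen so that $\int_If'=0$. This is possible because $\ell|I|^2/4\ge d|I|$. On such a gap, $f$ falls at most $d^2/(2\ell)$ below its value at the endpoints. ∎

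We also use Wiener's maximal ergodic inequality [7, Section 6.2]. For a nonnegative stationary sequence $(Y_i)$ and $y>0$,
$$\mathbb P\Big(\sup_{j\ge1}\frac1j\sum_{i\le j}Y_i>y\Big)\le\frac{\mathbb EY_1}y.\tag{2}$$

## Appendix B. Proof of Theorem 3.3

Write $p=\mathbb EP_T$ and $S=\mathbb E\sum_t\alpha_t^2$. By (1), $\sum_t\mathbb E\|N_t\|^2\le2\Lambda\sigma^2T/H$. Lemma A.1 and the Cauchy–Schwarz inequality give
$$p\le\Delta+2\sigma\sqrt{2r\Lambda TS/H}+2LHS.\tag{3}$$

We next show that
$$S\le2\Lambda Ta^2+4ap/\sigma.\tag{4}$$
Since $z_t^2/v_t^2\le\ln(v_t^2/v_{t-1}^2)$, we have $S\le T\epsilon^2+\eta^2\,\mathbb E\ln(v_T^2/v_0^2)$. If $\gamma\le\sigma$, then $v_T\le V$ and (4) follows. Otherwise $w=\sigma$ and $\mathbb EU^2\le v_0^2+2Tw^2\le V^4/v_0^2$. Lemma A.2, the bound $U\ge V$ and Jensen's inequality then give
$$\mathbb E\ln\frac{v_T^2}{v_0^2}\le2\ln\frac{V^2}{v_0^2}+\frac{4p}{\eta V}.$$
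This proves (4), because $\eta/V\le a/\sigma$.

Substituting (4) in (3) gives an inequality $p\le\Phi(p)$, where $\Phi(x)/x$ is strictly decreasing. At $p_0=T\delta\underline a\le T\sigma a$, the right side of (4) is at most $6\Lambda Ta^2$. Hence $\Phi(p_0)\le12\sqrt r\Lambda Ta\mathcal E\le p_0$, and so
$$p\le T\delta\underline a.$$
If $\underline a=\epsilon$, the theorem follows from $\alpha_t\ge\epsilon$.

Otherwise $p/\eta\le T\delta\psi/V$. We then have $\mathbb Eu_t\le4V$. This is immediate for $\gamma\le\sigma$, while for $\gamma>\sigma$ Lemma A.2 gives $\mathbb Eu_t\le\sqrt2V+2V$. Lemma A.3 applies because $\delta\ge\mathcal E\ge\sigma/\sqrt T$.

Split the times with $g_t\ge\delta$ into $I_1$ and $I_2$, according to whether the first or the second term attains the minimum in Lemma A.3. Since $p=\mathbb E\sum_tg_t\mathbb E_t\alpha_t$,
$$\mathbb E\sum_{I_1}\frac{g_t^2}{u_t}\le\frac{3T\delta^2}V,\qquad \mathbb E\sum_{I_2}g_t\le\frac{3T\delta\psi}w\le3T\delta.$$
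By Cauchy–Schwarz, $\mathbb E\sum_{I_1}g_t\le(3T\delta^2/V)^{1/2}(4TV)^{1/2}\le4T\delta$. The remaining times contribute at most $T\delta$. ∎

## Appendix C. Proof of Theorem 3.4

Take $\Theta_0=0$ and $\mathcal L(\Theta)=f(\Theta_{11})$, where $f(0)=0$ and $f'$ is $L$-Lipschitz. All samples have the form $G_t=\operatorname{diag}(X_t,Y_t,0,\dots)$. The entry $x_t=(\Theta_t)_{11}$ then obeys
$$x_t=x_{t-1}-\alpha_t\operatorname{sign}(m_t),\qquad m_t:=\sum_{j\le t}\mu^{t-j}X_j.\tag{5}$$
The oracle is exact wherever it is not specified, and every $\pm$ is an independent fair sign.

Since $\rho\ge4$, we have $a=\eta w/V\ge4\epsilon$. Put $V_t=(v_0^2+tw^2)^{1/2}$ and $a_t=\eta w/V_t$, so that $a\le a_t\le a\sqrt{T/t}$. The constant $c$ is chosen last. Constants in $O(\cdot)$ are absolute, so a term $O(\delta^2/L)=O(c^2\Delta)$ can be made an arbitrarily small fraction of $\Delta$.

**Step 1: Very long or very short steps.** Suppose that $a\ge4\delta/L$ or $Ta\delta\le\Delta/4$. Apply Lemma A.4 with $d=\delta$ and $\ell=L$ to the points $a_1+\dots+a_t$, $0\le t\le T$. Beyond the last point, let $f'$ rise to zero at rate $L$. Since $\sum_ta_t\le2Ta$, we have $f\ge-\Delta/2-\delta^2/L$. With the loud oracle at these points, AdaGO visits them in order, and $g_t=\delta$ for all $t$.

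We may therefore assume that
$$a<4\delta/L\le16c^2Ta.\tag{6}$$
In particular, $T\ge1/(16c^2)$.

**Step 2: Reduction to a climb.** Put $K=2\cdot10^4$ and $s=10^8\delta/R\le10^8\delta$. It suffices to construct $f$ on a half-line $(-\infty,x^*]$, and a memoryless oracle on its interior, with the following two properties.

- **(H1)** $f\ge-\Delta$, $f'(x^*)=-\delta$, and $f(x^*)\ge sTa/800-\Delta/2$.
- **(H2)** With probability at least $3/4$, the first time $\tau$ with $x_\tau\ge x^*$ satisfies $\tau\le T/2$, $v_\tau\ge V/K$ and $x_\tau\le x^*+Ka$.

Indeed, continue with $f'=-\delta$ and the sparse oracle on an interval of length $Ka+6KT\underline a$. Then let $f'$ rise to zero at rate $L$. By (6), the additional drop of $f$ is at most $sTa/800+O(\delta^2/L)$, so $f\ge-\Delta$ everywhere.

On the event in (H2), we have $m_\tau<0$ and all later $X_t$ are nonpositive. Thus no later step goes left. Each step starting in the new interval satisfies $\mathbb E_t\alpha_t\le\epsilon+K\eta\psi/V\le2K\underline a$. By Markov's inequality, the iterate stays in the interval until time $T$ with conditional probability at least $2/3$. The total probability is at least $1/2$, as required.

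**Step 3: A climb driven by skewed noise.** Suppose that $sTa\le\Delta$ or $s\le10^{-6}\sigma/\sqrt H$. Put $s'=0$ in the first case and $s'=s$ otherwise. Define
$$D=Ta/100,\qquad x^*=D+\delta/L,\qquad f'(x)=\min\{s',\,L\max\{x,0\},\,L(D-x)\}.$$
Then $f\ge-\delta^2/(2L)$ and $f(x^*)\ge s'D-O(\delta^2/L)$, which gives (H1). By (6), $x^*\le Ta/50$.

Let $p=10^{-10}/H$ and $\lambda=\sigma\sqrt p/2\ge2s'$. Let $Z_t$ be independent Bernoulli($p$) variables. For $x<x^*$, the oracle returns
$$X_t=f'(x)+\lambda(Z_t/p-1)\mathbf 1\{x\le D\},\qquad Y_t=\pm\sigma/2.$$
It is unbiased and satisfies $\mathbb E_t\|G_t\|^2\le\sigma^2$. For $t\le\min\{\tau,T\}$, it follows that
$$z_t\ge w/2,\qquad \mathbb E_tz_t^2\le w^2,\qquad v_t\ge V_t/2,\qquad \mathbb E_t\alpha_t^2\le4a_t^2.\tag{7}$$
The last bound uses $\alpha_t\le2\eta z_t/V_t$, whose right side is at least $\epsilon$.

Once the iterate passes $D$, it moves right until time $\tau$. Before that, the slopes lie in $[0,\lambda/2]$, so
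$$-\lambda+\frac\lambda p\sum_j\omega_{t,j}Z_j\ \le\ \sum_j\omega_{t,j}X_j\ \le\ -\frac\lambda2+\frac\lambda p\sum_j\omega_{t,j}Z_j.$$
Since $\omega_{t,t}\ge1/H>p$, a step from $x\le D$ with $Z_t=1$ goes left. Hence every rightward step up to time $\tau$ has $\|G_t\|\le\sigma$. Moreover, step $t\le\tau$ goes right outside the event $\mathcal B_t=\{\sum_j\omega_{t,j}Z_j\ge p/2\}$.

The probability that one of the last $\lceil20H\rceil$ variables $Z_j$ equals one is at most $21Hp$. Older variables exist only if $H<T$. In that case $\mu=1-1/H$, and their total weight is at most $e^{-20}$. Markov's inequality gives $\mathbb P(\mathcal B_t)\le21Hp+2e^{-20}\le10^{-8}$.

Let $\tau'=\min\{\tau,T\}$. By (7) and Cauchy–Schwarz,
$$\mathbb Ev_{\tau'}^2\le V^2,\qquad \mathbb E\sum_{t\le\tau'}\alpha_t\mathbf 1_{\mathcal B_t}\le4\cdot10^{-4}Ta,\qquad \mathbb E\sum_{t\le\min\{\tau,10^{-8}T\}}\alpha_t\le4\cdot10^{-4}Ta.$$
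With probability at least $1-1/16-0.08>3/4$, we have $v_{\tau'}\le4V$ and both sums are below $Ta/100$. On this event, each step up to $\tau'$ has $\alpha_t\ge a/8$. If $\tau>T/2$, then
$$x_{\lfloor T/2\rfloor}\ge\lfloor T/2\rfloor a/8-Ta/50>x^*,$$
a contradiction. The bound on the last sum gives $\tau>10^{-8}T$, so $v_\tau\ge V/K$. Finally, step $\tau$ goes right, so $z_\tau\le w$ and $\alpha_\tau\le Ka$. This proves (H2).

**Step 4: A climb driven by lag.** In the remaining case, $\Delta/(Ta)<s$ and $\sigma/\sqrt H<10^6s$. Both (i) and (ii) give
$$s\le10^8c\,\mathcal E\le10^8c\,\big((1+10^6)s+LHa\big),$$
so $s=O(c\,LHa)$. Also $\sqrt H\ge10^{-14}/c$. For small $c$, therefore,
$$k:=\lceil s/(La)\rceil\le H/200.$$

Assume first that $\delta\le c\gamma$, so that $s\le w/12$. We prescribe the oracle and the slope at each step. These determine the stepsizes. We place the iterates at the partial sums of the stepsizes and interpolate $f'$ linearly between them. We then check that AdaGO does move right at every step.

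Begin with $\lceil T/9\rceil$ loud steps. The slope is $-\iota$ on $(-\infty,0]$ and zero from $x_1$ onward, where $0<\iota\le\min\{\delta,La,\delta^2/(La_1)\}$. Afterwards $V/3\le v_t\le V$. Loud steps then have length in $[a,3a]$, and exact steps at slope $-s$ have length at most $\max\{\epsilon,3as/w\}\le a/4$.

Repeat the following cycle $\mathcal N=\lfloor T/(200k)\rfloor\ge T/(400k)$ times. Within each row, the slope changes in equal increments.

| Steps | Oracle | Slope |
|---|---|---|
| $k$ | loud | from $0$ to $-s$ |
| $6k$ | exact | $-s$ |
| $2k$ | loud | from $-s$ to $s$ |
| $4k$ | loud | $s$ |
| $k$ | loud | from $s$ to $0$ |

Finish with $\lceil\delta/(La)\rceil$ loud steps that take the slope from $0$ to $-\delta$ in equal increments, and call the endpoint $x^*$. By (6), there are at most $T/4$ steps in all. The slope changes only on loud steps, and by at most $La$, so $f'$ is $L$-Lipschitz. The iterates are distinct, so the prescribed oracles define a memoryless oracle.

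The momentum is negative during the initial steps because $\mu>0$. In a cycle, the positive samples sum to $5ks$. They are preceded by exact samples summing to $-6ks$, whose discount factors within the cycle are at least $\mu^{14k}>7/8$. By induction, $m_t<0$ throughout, which proves (H2).

In one cycle, the positive slopes raise $f$ by at least $5ksa$. The negative ramps lower it by at most $3ksa$, and the exact steps by at most $1.5ksa$. The cycles therefore gain at least $\mathcal Nksa/2\ge sTa/800$ in total. The dip within a cycle and the losses outside the cycles are $O(\delta^2/L)$ by (6). This proves (H1).

**Step 5: Small clamps.** It remains to treat the case of Step 4 when $\delta>c\gamma$. Then (ii) holds, $\epsilon=0$, and $w=\gamma$. Delete the exact steps from each cycle. At the point of slope $-s$, let the oracle return $\operatorname{diag}(-6ks,\pm\sigma)$ with probability $1/(6k)$, and $0$ otherwise. This oracle is unbiased. Its second moment is $6ks^2+\sigma^2/(6k)\le\sigma^2$, because $sTa>\Delta$ and (ii) give
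$$ks^2\le s^2+\frac{s^3}{La}\le s^2+\sigma^2(s/\mathcal E_*)^4=O(c^2\sigma^2).$$

A zero sample changes neither the iterate, nor the accumulator, nor the sign of $m_t$. A nonzero sample gives the same stepsize as the loud oracle and adds $-6ks$ to $m_t$. The momentum and height estimates of Step 4 thus remain valid. The expected total number of zero samples is at most $6k\mathcal N\le0.03T$. With probability above $3/4$ it is at most $T/4$, and then (H2) holds. ∎

## Appendix D. Proof of Corollary 3.5

For $y\ge1$, we have $R(\delta)/y^2\le R(y\delta)\le R(\delta)$. Also $\min\{\sigma,L\Delta/\sigma\}\le\sqrt{L\Delta}$. Suppose that $T\le cR^4L\Delta\sigma^2/\delta^4$ with $c$ small enough. Since $\mathcal E\ge\mathcal E_*$, Theorem 3.4 applies at accuracy $5\delta$ to every admissible tuning. It gives an average gradient norm of at least $5\delta/4$.

For the upper bound, let $T\ge Cr^2R^4L\Delta\sigma^2/\delta^4$ and $\zeta=\sigma^2/(L\Delta)$. The condition on $\delta$ gives $T\ge\max\{1/\zeta,\zeta^3\}$. Choose
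$$H=\frac1{1-\mu}=\sqrt{\zeta T}\in[1,T^{2/3}],\qquad a=\frac{\Delta}{T\mathcal E_*},\qquad v_0=w\sqrt T,\qquad \eta=a\sqrt{2T},\qquad \epsilon=\frac a\rho.$$
Then $\mathcal E=3\mathcal E_*$ and $\Lambda\le1+2\ln2+3/e\le4$. For large $C$, Theorem 3.3 applies at accuracy $\delta/8$. ∎

## Appendix E. Proof of Theorem 3.6

Here $C$ denotes constants depending only on $L,\Delta,\sigma,\gamma_0,r$, and $\delta$ is small. Since $\min\{\sigma,\gamma_0\}\le w\le\sigma$, we may replace $R^2$ by $\psi^{-2}$ in the statement.

### E.1 Upper bound

For a small constant $\theta>0$, choose
$$H=\frac1{1-\mu}=\frac1{\theta\delta^2\psi},\qquad h=\frac{\theta\delta}H,\qquad v_0=\sigma\sqrt T,\qquad \eta=hv_0.$$
Let $T\ge H^2/\theta$ and $\Pi=hT\delta\psi$. Then $\Pi\ge1/\theta$ and $hT/(\delta H)=\theta\Pi$. By (1), $\sum_t\omega_{t,t}\le CT/H$. The constants $C$ below do not depend on $\theta$.

Let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $g_1,\dots,g_t\ge\delta$. The event $\{t\le\tau\}$ is determined before $G_t$ is drawn. With $\bar\alpha_t=\mathbb E_t\alpha_t$, put $p=\mathbb EP_\tau=\mathbb E\sum_{t\le\tau}\bar\alpha_tg_t$. For $t\le\tau$,
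$$\alpha_t\le h(g_t+\|\xi_t\|),\qquad \bar\alpha_t\le2h\sigma g_t/\delta.\tag{8}$$
Define $\alpha_j'=\min\{\alpha_j,hg_j\}$ and the predictable variable
$$W_t=2\sqrt r\|N_t-\omega_{t,t}\xi_t\|+2Lh\Big|\sum_{j<t}\mu^{t-j}\big(\|\xi_j\|-\mathbb E_j\|\xi_j\|\big)\Big|.$$
Since $\alpha_j\le\alpha_j'+h\|\xi_j\|$, Lemma A.1 gives
$$p\le\Delta+\mathbb E\sum_{t\le\tau}\Big[\bar\alpha_tW_t+2LhH\sigma\bar\alpha_t+2L\sum_{j<t}\mu^{t-j}\bar\alpha_t\alpha_j'+2\sqrt r\,\omega_{t,t}\alpha_t\|\xi_t\|+2L\alpha_t^2\Big].$$
We bound the contributions of the five terms in order.

1. We have $W_t\le g_t/8+2W_t^2/g_t$ and $\mathbb EW_t^2\le C(\omega_{t,t}+h^2H)\le C\omega_{t,t}$. By (8), the contribution is at most $p/8+C\theta\Pi$.
2. Since $hH\le\theta g_t$, the contribution is at most $C\theta p$.
3. If $g_j\le g_t$, then $\bar\alpha_t\alpha_j'\le h\bar\alpha_tg_t$. Otherwise (8) gives $\bar\alpha_t\alpha_j'\le2h\sigma\alpha_jg_j/\delta$. The contribution is at most $ChHp/\delta=C\theta p$.
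4. Distinguishing whether $\|\xi_t\|\le g_t/(16\sqrt r)$ gives $2\sqrt r\alpha_t\|\xi_t\|\le\alpha_tg_t/8+Ch\|\xi_t\|^2$. The contribution is at most $p/8+C\theta\Pi$.
5. By (8), $\alpha_t^2\le2h\alpha_tg_t+h^2\|\xi_t\|^2$. The contribution is at most $C\theta(p+\Pi)$.

For small $\theta$, we conclude that $p\le C\theta\Pi$. Lemma A.2 then gives $\mathbb Ev_\tau\le\sqrt2V+2p/\eta\le2V$, so $\mathbb P(v_\tau>16V)\le1/8$.

On the event $\{\tau=T,\ v_T\le16V\}$, Lemma A.3 and $V\le\sqrt2v_0$ give $\bar\alpha_t\ge h\psi/68$ for every $t$. Hence $\sum_{t\le\tau}\bar\alpha_tg_t\ge\Pi/68$ there. By Markov's inequality, this event has probability at most $C\theta\le1/8$. Thus $\mathbb P(\tau=T)\le1/4$. ∎

### E.2 Lower bound

Let $T\le c\delta^{-4}\psi^{-2}$ and $\Theta_0=0$. Call a nonzero sample of the sparse oracle a *kick*. Put
$$k=\min\{\gamma,\sigma^2/\delta\}\ge w,\qquad \nu=T\delta^2/\sigma^2,\qquad h=\eta/(v_0^2+\nu k^2)^{1/2}.$$
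A kick has $z_t=k$, so the $j$th kick has stepsize at most
$$b_j:=\eta k/(v_0^2+jk^2)^{1/2}\le hk\big(1+\sqrt{\nu/j}\big).$$
If a count $\mathcal N$ satisfies $\mathbb E\mathcal N\le8t\delta^2/\sigma^2$ for some $t\le T$, Jensen's inequality gives
$$\mathbb E\sum_{j\le\mathcal N}b_j\le Ch\psi\sqrt{tT}.\tag{9}$$
We use a large constant $A$, fixed in Case 1, and a small constant $c_1$, fixed in Case 3. The constant $c$ is chosen after both.

**Case 1: $hH\ge A\delta$.** Take $\mathcal L(\Theta)=f_1(\Theta_{11})+f_2(\Theta_{22})$, with the loud noise in the entry $(3,3)$. Put $d=\delta/\sqrt2$, $\ell=L/2$ and $\lambda=16d/\ell$. We analyze a reference run in which both entries move right by $\alpha_t$ at every step. We then show that AdaGO follows this run.

First use the sparse oracle for all kicks with $b_j\ge\lambda/4$. Lemma A.4 provides $f_1=f_2$ with slope $-d$ at the corresponding iterates and no short gaps. All later steps are shorter than $\lambda/4$, because they will have $z_t\le k$.

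From the last of these iterates onward, repeat a period of four half-open cells of length $\lambda$. Their oracles are sparse, exact, loud and loud, in this order. Both slopes equal $-d$, except that the tent $\ell\operatorname{dist}(x,\partial I)$ of the cell $I$ is added to $f_1'$ in the third cell and to $f_2'$ in the fourth. These oracles are used on the line $\Theta_{11}=\Theta_{22}$, and the oracle is exact at all unspecified points.

Each tent has area $4d\lambda$, so $f_1$ and $f_2$ are periodic from there on, and $\mathcal L\ge-C\delta^2\ge-\Delta$. In the cells, the slopes lie in $[-d,7d]$. At every iterate of the reference run, one slope equals $-d$, so $g_t\ge\delta/2$.

Assign each step to the cell in which it starts. The steps of a completed cell cover at least $3\lambda/4$, and those of $i$ consecutive cells cover at most $(i+1/4)\lambda$. We also have
$$\frac{z_t\alpha_t}{2\eta}\le v_t-v_{t-1}\le\frac{z_t\alpha_t}\eta.$$
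In a given period, let $v$ be the accumulator on leaving the sparse cell, and let $u$ be its increase in that cell. Then $v\ge u\ge3k\lambda/(8\eta)$. The other three cells increase it by at most $13w\lambda/(4\eta)\le9u$, so it stays below $10v$. Its square grows by at least $uv$ in the sparse cell and by at most $99uv$ in the others.

Consequently $v_T^2\le v_0^2+100\mathcal Nk^2$, where $\mathcal N$ counts all kicks up to time $T$. With probability at least $3/4$, we have $\mathcal N\le4\nu$, and then $\eta/v_T\ge h/20$.

On this event, suppose that the period has $q\ge1$ loud steps up to time $T$. They cover at most $3\lambda$, and each has length at least $\max\{hw/20,\eta w/(10v)\}$. For large $A$,
$$q\le\frac{60\lambda}{hw}\le\frac H{32},\qquad q\le\frac{30\lambda v}{\eta w}.$$
The exact cell contains at least $3\lambda v/(4\eta\delta)\ge15q$ steps, since $\delta$ is small.

At any loud step, the last $15q$ exact samples contribute at most $-15qd\,\mu^{16q}\le-7.5qd$ to each of the two momentum sums in (5). The loud samples contribute at most $7qd$. In the other cells, the samples are nonpositive, and they are negative whenever $\alpha_t>0$. By induction, both momenta are nonpositive at all times and negative at every step that moves. AdaGO therefore follows the reference run with probability at least $3/4$.

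In the two remaining cases, we use the setting of (5). Let $f'=-\delta$ up to $D=\Delta/(2\delta)$. Beyond $D$, let $f'$ rise to zero at rate $L$, with the exact oracle. It suffices to show that $\max_{t\le T}x_t<D$ with probability at least $1/2$. For this purpose, we may analyze the run as if the linear part continued forever.

**Case 2: $hH<A\delta$ and $H\ge c_1/(\delta^2\psi)$.** Use the sparse oracle. By (9), the expected distance travelled is at most
$$Ch\psi T\le CA\delta^3\psi^2T/c_1\le CAc/(c_1\delta).$$
For small $c$, this is below $D/2$, and Markov's inequality applies.

**Case 3: $hH<A\delta$ and $H<c_1/(\delta^2\psi)$.** Put
$$J=2000H\delta,\qquad p=\min\{\delta/J,\ \sigma^2/(4J^2)\},\qquad B=\lceil10/p\rceil\le CH^2.$$
Let $(X_t)_{t\in\mathbb Z}$ be independent, with three possible values:

- $J$, called a *spike*, with probability $p$;
- $-\sigma^2/(4\delta)$, again called a kick, with probability $4\delta(\delta+Jp)/\sigma^2\le8\delta^2/\sigma^2$;
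- $0$ otherwise.

Then $\mathbb EX_t=-\delta$ and $\mathbb EX_t^2\le3\sigma^2/4$, and the negative part satisfies $\mathbb EX_t^-\le2\delta$. Set $Y_t=\pm\sigma/2$ if $m_t>0$, and $Y_t=0$ otherwise. Assumption 3.2 holds. Steps with $m_t>0$ go left, which is uphill, and have $z_t\ge w/2$. All other steps have $z_t=\hat z_t:=\min\{|X_t|,\gamma\}$.

Call a spike at time $j$ *effective* if
$$F_j:=\sum_{0<i<T}\mu^iX^-_{j-i}+\sum_{0<i<H/2}X^-_{j+i}<J/2.$$
By (1), an effective spike makes $m_{j+i}>0$ for all $0\le i<H/2$ with $j+i\le T$. The variable $F_j$ is independent of $X_j$ and has mean at most $3H\delta$. A spike therefore fails to be effective with conditional probability at most $0.003$.

Divide the positive integers into blocks of length $B$. Call a block *good* if it has a spike in its first $\lceil B/2\rceil$ positions and all its spikes are effective. A block is bad with probability at most $e^{-5}+0.003Bp\le0.04$. The indicators of bad blocks form a stationary sequence, and $\mathbb E\hat z_t\le Jp+8\psi$. By (2), the following two statements hold together with probability at least $0.82$.

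- For every $j$, at least half of the first $j$ blocks are good. In particular, the first block is good.
- For every $t$, $\sum_{i\le t}\hat z_i\le10t(Jp+8\psi)$.

A completed good block contains at least $H/2$ leftward steps. For $B\le t\le T$, the sum of $z_i$ over the leftward steps up to time $t$ is thus at least $twHp/176$. We have $Jp\le C\delta Hp$ and $Hp\ge C^{-1}\min\{1,\psi/c_1\}$. Choosing $c_1$ and $\delta$ small gives
$$wHp/176\ge10(Jp+8\psi).$$

Put $y_t=-z_t\operatorname{sign}(m_t)$, so that $x_t=\sum_{i\le t}\eta y_i/v_i$. We have shown that $\sum_{i\le t}y_i\le0$ for $B\le t\le T$. After the positive terms of the first block are deleted, all partial sums up to time $T$ are nonpositive. The weights $\eta/v_i$ are positive and nonincreasing. Summation by parts therefore bounds $\max_tx_t$ by the total length of the rightward steps in the first block.

That block is good, so all these steps are kicks. If the $j$th kick moves right, its length is at most $b_j$, since its clamped norm is at most $k$ and each earlier kick had at least that clamped norm. By (9), $\max_tx_t$ is bounded on our event by a random variable with mean at most
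$$Ch\psi\sqrt{BT}\le ChH\psi\sqrt T\le CA\sqrt c/\delta.$$
For small $c$, this variable is below $D$ with probability at least $0.9$. Hence, with probability at least $0.72$, $g_t=\delta$ for all $t\le T$. ∎
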